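# On the exact order of robustness of generic set-valued maps and marginal value functions with equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffmann and Geletu derived the lower robustness of feasible set maps defined by inequalities from a weak Mangasarian–Fromovitz condition, and left equality constraints aside. We determine how much of their conclusion survives for generic smooth systems with equations. A map is lower robust of order $\beta$ if every neighborhood of a feasible point contains feasible points for a fraction at least $c\delta^\beta$ of the parameters within distance $\delta$. For generic $C^\infty$ systems with $n$ parameters, $m$ variables, $q\le m$ equations and $p$ inequalities, we find the least order valid at all feasible points, for all $n,m,p,q$. The matching examples persist under small perturbations. For fixed $m-q$, the order is $\min\{q,\sqrt n\}+O(1)$ if there are enough inequalities, and $\min\{q/2,(n/4)^{1/3}\}+O(1)$ if their number is fixed. We also find the exact order for marginal value functions, and for semi-infinite systems indexed by a fixed closed manifold.

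**Keywords:** robust set-valued map; semi-neighborhood; marginal value function; equality constraints; generic family; semi-infinite system.

**Mathematics Subject Classification:** 90C31, 49J53, 90C34, 58K25.

## 1. Introduction

Robust sets and functions originate in the integral global optimization method of Chew and Zheng [4]. This method sees a value of a discontinuous function only if nearly as good values are taken on a set of positive measure. Shi, Zheng and Zhuang [15] carried robustness over to set-valued maps (SVMs). Hoffmann and Geletu [11] then studied maps defined by constraints, together with their marginal functions.

Let $X\subset\mathbb R^n$ and $T\subset\mathbb R^m$ be nonempty open sets, $n,m\ge1$, and consider
$$B(x):=\{t\in T\mid g(x,t)=0,\ h(x,t)\le0\},\tag{1}$$
where $(g,h):X\times T\to\mathbb R^q\times\mathbb R^p$ is of class $C^\infty$. For $q=0$, Theorem 6.29 of [11] derives lower robustness from a Mangasarian–Fromovitz condition in the joint variable $(x,t)$. Generic data satisfy this condition everywhere. The proof shows more: the parameters for which a feasible point approximately survives contain a truncated open cone, so they fill a fixed fraction of every small ball. In Sections 6.4 and 7 of [11], equations are singled out as a likely source of difficulty.

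This paper measures that difficulty. Put $s:=m-q\ge0$. Our aims are:

- to prove that, for generic data, the fraction is at least $c\delta^\beta$ in balls of small radius $\delta$, at every feasible point, with an explicit $\beta=\beta(n,m,p,q)$;
- to show, by examples which persist under perturbation, that this exponent is best possible for every $n,m,p,q$;
- to obtain the corresponding exact results for marginal functions and for semi-infinite systems with a fixed index manifold.

The main result is Theorem 3.2. With enough inequalities, the exponent equals
$$\kappa:=\max\{k\in\{0,\dots,q\}\mid k(k+s+1)<n\}.\tag{2}$$
Inequalities alone never make it positive. Nevertheless, for fixed $s$ and large $q$, they raise its growth from $n^{1/3}$ to $n^{1/2}$.

Two lines of earlier work are close to ours. The first classifies generic singularities in low dimensions; see Jongen, Jonker and Twilt [14] and Davydov and Zakalyukin [5]. Hamada, Hayano and Teramoto [9, 10] classify generic constraints with at most four parameters and examine their constraint qualifications. We use the same elimination of regular equations, and the singularities in our examples with $n\le4$ fall within their classification. Our argument needs no normal forms and applies to every $n$.

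The second line is the theory of 2-regularity. Izmailov, Kurennoy and Solodov [13] distinguish singular solutions which survive large sets of perturbations from those which survive only asymptotically thin sets. Covering theorems for constrained and generalized equations are due to Arutyunov and Izmailov [1, 2] and to Izmailov and Jelitte [12]. The parabolic arcs in Proposition 3.7 come from this theory. We use them also when the covered set is thin, and estimate its volume. To our knowledge, the exact generic exponent has not been determined before.

Section 7 collects the results in tables.

## 2. Preliminaries

We write $\mathbf B_\delta(x)$ for an open ball and $\operatorname{vol}$ for Lebesgue measure, and put $\Delta(d):=d(d+1)/2$. The positive constants $c,C$ may depend on the data, the point and the neighborhood under consideration, but never on $\delta$ or $\varepsilon$.

A property is *generic* if it holds on a residual set in the Whitney $C^\infty$ topology. By Thom's theorem [8], the jet extension of a generic map is transversal to each member of a given countable family of submanifolds of jet spaces. We also use the elementary dimension theory of semialgebraic sets [3].

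### 2.1. Robustness of a given order

A set $D$ is a *semi-neighborhood* of $x^0$ if $x^0\in D\cap\operatorname{cl}\operatorname{int}D$. An SVM $B$ is *lower robust* if
$$B^{-1}(V):=\{x\mid B(x)\cap V\ne\emptyset\}$$
is a semi-neighborhood of $x^0$ whenever $V$ is a neighborhood of a point of $B(x^0)$; see [11, 15].

**Definition 2.1** (order of robustness)**.** Let $\beta\ge0$. A set $D\subset\mathbb R^n$ is a *semi-neighborhood of order $\beta$* of $x^0\in D$ if, for some $c>0$,
$$\operatorname{vol}\big(\operatorname{int}D\cap\mathbf B_\delta(x^0)\big)\ge c\,\delta^{n+\beta}\qquad\text{for all small }\delta>0 .$$

1. $B$ is *lower robust of order $\beta$* at $(x^0,t^0)$, where $t^0\in B(x^0)$, if $B^{-1}(V)$ is such a set for every neighborhood $V$ of $t^0$.
2. A function $\varphi:X\to[-\infty,\infty]$ is *upper robust of order $\beta$* at $x^0$ if $[\varphi<a]$ is such a set for every real $a>\varphi(x^0)$.

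Each order implies all larger orders, as well as ordinary robustness.

### 2.2. A volume estimate

**Lemma 2.2.** *Let $f:(\mathbb R^N,0)\to(\mathbb R^n,0)$ be smooth, and let $z(\varepsilon,\zeta)\in\mathbb R^N$ be polynomial with $z(0,\cdot)=0$. Put $\Phi_\varepsilon(\zeta):=f(z(\varepsilon,\zeta))$. Suppose that an $n\times n$ minor of $D\Phi_\varepsilon(\zeta^0)$ vanishes to finite order $b$ at $\varepsilon=0$. Then, for every bounded neighborhood $W$ of $\zeta^0$ and all small $\varepsilon>0$,*
$$\operatorname{vol}\operatorname{int}\Phi_\varepsilon(W)\ge c\,\varepsilon^b .$$

**Proof.** Freezing the other variables, we may assume that $\zeta\in\mathbb R^n$ and that $W$ is open. Let $b'\le b$ be the least order in $\varepsilon$ of $\det D\Phi_\varepsilon(\zeta)$ for $\zeta\in W$. By Taylor's formula, $\varepsilon^{-b'}\det D\Phi_\varepsilon(\zeta)$ extends continuously to $\varepsilon=0$, and it is not identically zero there. Hence $|\det D\Phi_\varepsilon|\ge c\varepsilon^b$ on some fixed closed ball $W_1\subset W$.

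The first and second derivatives of $\Phi_\varepsilon$ are bounded, so $\|(D\Phi_\varepsilon)^{-1}\|\le C\varepsilon^{-b}$ on $W_1$. By the quantitative inverse function theorem, $\Phi_\varepsilon(W)$ contains the ball of radius $c\varepsilon^{2b}$ about each point of $\Phi_\varepsilon(W_1)$.

Replace $f$ by its Taylor polynomial of degree $2b+1$. This gives polynomial maps $\Psi_\varepsilon$ of bounded degree with $\|\Psi_\varepsilon-\Phi_\varepsilon\|_{C^1(W_1)}=O(\varepsilon^{2b+2})$. Therefore
$$\Psi_\varepsilon(W_1)\subset\operatorname{int}\Phi_\varepsilon(W),\qquad|\det D\Psi_\varepsilon|\ge c\varepsilon^b\ \text{ on }W_1 .$$
Bézout's theorem bounds the number of nondegenerate solutions of $\Psi_\varepsilon(\zeta)=x$ independently of $x$ and $\varepsilon$. The area formula now gives $\operatorname{vol}\Psi_\varepsilon(W_1)\ge c\varepsilon^b$. ∎

### 2.3. Two codimension estimates

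For $0\le\sigma\le\min\{k,e\}$ put
$$\gamma(k,d,e,\sigma):=\min\{(dk-\sigma)(e-\sigma),\ (de-\sigma)(k-\sigma)\}.$$
For $d\ge1$ this equals $dke-\sigma(k+e-\sigma)-(d-1)\sigma\max\{k,e\}$.

The next proof combines the block argument of Flanders [7] with the Kalman decomposition of linear control theory. The analogous count for matrix polynomials is given by Dmytryshyn and Dopico [6].

**Lemma 2.3.** *Let $d\ge1$. The linear maps $S:\mathbb C^d\to\mathbb C^{k\times e}$ all of whose values have rank at most $\sigma$ form a variety of codimension at least $\gamma(k,d,e,\sigma)$.*

**Proof.** The asserted bound on the dimension is nondecreasing in $\sigma$. It therefore suffices to consider maps of maximal rank exactly $\sigma$. Write $S=(S_1,\dots,S_d)$. Changing the basis of $\mathbb C^d$ on the members of a Zariski open cover, we may assume that $S_1$ has rank $\sigma$. Such matrices depend on $\sigma(k+e-\sigma)$ parameters.

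Fix $S_1$ and choose bases in which
$$S_1=\begin{pmatrix}I_\sigma&0\\0&0\end{pmatrix},\qquad S_i=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}.$$
The Schur complement of $S_1+\lambda S_i$ vanishes for small $\lambda$. Thus $A_{22}=0$ and $A_{21}A_{11}^lA_{12}=0$ for all $l\ge0$. The subspace $U:=\sum_l\operatorname{im}A_{11}^lA_{12}$ is invariant under $A_{11}$, contains $\operatorname{im}A_{12}$ and lies in $\ker A_{21}$.

If $\dim U=a$, the choices of $U,A_{11},A_{12},A_{21}$ involve at most
$$a(\sigma-a)+\big(\sigma^2-a(\sigma-a)\big)+a(e-\sigma)+(\sigma-a)(k-\sigma)\le\sigma\max\{k,e\}$$
parameters. Summing over $i=2,\dots,d$ proves the claim. ∎

**Lemma 2.4.** *Let $K=L\oplus E$ be a real vector space with $\dim L=d$ and $\dim E=e$. Let $j:=k-r\ge1$. The homogeneous quadratic maps $Q:K\to\mathbb R^k$ with*
$$\max_{v\in L}\operatorname{rank}\big(DQ(v)|_L\big)=r,\qquad\max_{v\in L}\operatorname{rank}DQ(v)=r+\sigma\tag{3}$$
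*form a semialgebraic set of codimension at least*
$$j\big(\Delta(d)-\Delta(r)\big)+\gamma(j,d-r,e,\sigma),$$
*where the last term is omitted if $d=r$.*

**Proof.** Write $Q(v+w)=Q_L(v)+S(v)w+Q_E(w)$, with $S$ linear in $v$.

*(a) The choice of $Q_L$.* If $r=0$, then $Q_L=0$, which has codimension $k\Delta(d)$. Let $r\ge1$. Some $r$ components of $Q_L$ form a map $Q'$ whose derivative has maximal rank $r$. Fix $Q'$. Every other component lies in the linear space of quadratic forms $P$ with
$$dP\wedge dQ'_1\wedge\dots\wedge dQ'_r=0 .$$
Choose $v^0$ with $\operatorname{rank}DQ'(v^0)=r$ and $Q'(v^0)\ne0$. Since $DQ'(v^0)v^0\neq0$, the kernel of $DQ'(v^0)$ has a complement $L_0$ containing $v^0$.

Near $v^0$, each such $P$ is a function of $Q'$, and $Q'|_{L_0}$ is a local diffeomorphism. Hence $P$ is determined by $P|_{L_0}$, and the space of these forms has dimension at most $\Delta(r)$. So $Q_L$ depends on at most $r\Delta(d)+j\Delta(r)$ parameters. This gives the first term.

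*(b) The choice of $S$.* Fix $Q_L$ and let $d>r$. Near a point of rank $r$, the map $Q_L$ is a submersion onto an $r$-dimensional manifold. Along a local fibre $\Gamma$, which has dimension $d-r$, the space $R:=\operatorname{im}DQ_L(v)$ is constant. Let $\bar S(v):E\to\mathbb R^k/R\cong\mathbb R^j$ be induced by $S(v)$. By (3),
$$\operatorname{rank}\bar S(v)\le\sigma\qquad(v\in\Gamma).$$
These conditions define an algebraic cone $\mathcal V$ in the complexified space of all $\bar S$.

Choose a linear map $\Pi:L\to\mathbb R^{d-r}$ such that $\Pi(\Gamma)$ has interior points. Let $\mathcal L$ be the subspace of maps $\bar S$ which factor through $\Pi$. Then $\mathcal V\cap\mathcal L$ is the variety of Lemma 2.3 for $(j,d-r,e,\sigma)$. Every irreducible component of $\mathcal V$ contains $0$, so the dimension theorem for intersections gives
$$\operatorname{codim}\mathcal V\ge\operatorname{codim}_{\mathcal L}(\mathcal V\cap\mathcal L)\ge\gamma(j,d-r,e,\sigma).$$
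The set of real points of $\mathcal V$ has at least this real codimension. Since $S\mapsto\bar S$ is linear and surjective, the second term follows. ∎

## 3. Robustness of SVMs with equality constraints

Throughout, $s=m-q\ge0$. If $m<q$, the generic graph of (1) has dimension less than $n$, and lower robustness fails wherever $B(x)\neq\emptyset$.

### 3.1. The exact order

**Definition 3.1** (types)**.** A *type* is a quadruple $\theta=(k,d,e,\sigma)$ of nonnegative integers with
$$1\le k\le q,\qquad e\le p-1,\qquad d+e=k+s,\qquad\sigma\le\min\{k,e\},$$
and with $\sigma=0$ if $d=0$. Put
$$\omega(\theta):=k-\tfrac12\min\{k,d+\sigma\},\qquad N(\theta):=1+k\big(k+s+1+\Delta(d)\big)+\gamma(k,d,e,\sigma).$$
For $1\le j\le q-1$ put
$$N_0(j):=1+j\big(j+s+1+\Delta(j+s+1)\big).$$
Finally, let
$$\beta=\beta(n,m,p,q):=\max\Big(\{0\}\cup\{\omega(\theta)\mid N(\theta)\le n\}\cup\{j/2\mid N_0(j)\le n\}\Big).\tag{4}$$

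In the examples below, $k$ is the number of degenerate equations. For a parameter of size $\delta$, the inequalities confine $e$ variables to size $\delta$ and $d$ variables to size $\sqrt\delta$. The number $\sigma$ bounds the rank of the coupling between these two groups. The numbers $N(\theta)$ and $N_0(j)$ count the parameters needed to make the configurations persistent.

**Theorem 3.2** (exact order of lower robustness)**.**

1. *For generic $(g,h)$, the map (1) is lower robust of order $\beta$ at every point of its graph.*
2. *Let $\beta>0$. There are polynomial data and a compact set in $X\times T$ with the following property. For all smooth data sufficiently $C^3$-close to them on this set, there are $x^0$, $t^0\in B(x^0)$ and an open neighborhood $V$ of $t^0$ with*
$$\operatorname{vol}\big(B^{-1}(V)\cap\mathbf B_\delta(x^0)\big)\le C\delta^{n+\beta}\qquad\text{for all small }\delta>0.\tag{5}$$

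*In particular, no smaller order holds at all feasible points for a dense set of data.*

The two parts are proved in Sections 3.3 and 3.4. We first evaluate (4).

**Corollary 3.3.**

1. *Always $\beta\le\kappa$, with equality if $p\ge\kappa+s+1$.*
2. *For fixed $p$ and $s$, we have $\beta=\min\{q/2,(n/4)^{1/3}\}+O(1)$, uniformly in $n$ and $q$.*
3. *Let $q\ge1$ and $p+q\ge2$. Then $\beta=0$ if and only if*
$$n\le s+2+\Delta(\max\{s+2-p,0\}).$$
*In the remaining cases, $\beta=0$ for all $n$.*

**Proof.** (1) We have $\omega(\theta)\le k$ and $N(\theta)>k(k+s+1)$, and likewise $N_0(j)>j(j+s+1)$. If $\kappa\ge1$, equality comes from the type $(\kappa,0,\kappa+s,0)$.

(2) Every type has $d\ge k-p$. Hence $\omega(\theta)\le(k+p)/2$ and $N(\theta)\ge(k-p)^3/2$. Moreover, $j^3/2\le N_0(j)\le(j+s+2)^3/2$. These inequalities give both bounds.

(3) Put $d_0:=\max\{s+2-p,0\}$. Every type has $\omega(\theta)>0$ and $d\ge d_0$. All the numbers $N(\theta)$ and $N_0(j)$ are therefore at least $s+3+\Delta(d_0)$. For $p=0$ this value is $N_0(1)$. For $p\ge1$ it is attained with $k=1$, $d=d_0$ and the largest admissible $\sigma$. In the remaining cases there is no admissible $\theta$ or $j$. ∎

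**Example 3.4.** (a) Let $x=(x_0,A,y)\in\mathbb R\times\mathbb R^{k\times(k+s)}\times\mathbb R^k$ and
$$B(x)=\Big\{t\in\mathbb R^{k+s}\ \Big|\ At=y,\ t\ge0,\ \sum_it_i\le x_0\Big\}.$$
If $|x|\le\delta$ and $B(x)\ne\emptyset$, then $|y|\le C\delta^2$. So no order below $k$ holds at the origin. This is the type $(k,0,k+s,0)$.

(b) For $|x|\le\delta$, the equations
$$t_1^2+t_2^2=x_1,\qquad x_3t_1+x_4t_2+x_5(t_1^2-t_2^2)+x_6t_1t_2=x_2$$
force $|x_2|\le C\delta^{3/2}$. This corresponds to $s=0$, $j=1$ and $N_0(1)=6$.

### 3.2. Reduction and a constraint qualification

Let $g(x^0,t^0)=0$, and let $D_tg(x^0,t^0)$ have rank $q-k$. Split the components as $g=(g',g'')$ and $t=(t',\tau)$, so that $D_{t'}g'$ is invertible of size $q-k$. Move $(x^0,t^0)$ to the origin, solve $g'=0$ for $t'$, and substitute into $(g'',h)$. This gives the locally equivalent *reduced system*
$$\tilde g(x,\tau)=0\in\mathbb R^k,\qquad\tilde h(x,\tau)\le0,\qquad\tau\in K:=\mathbb R^{k+s},$$
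with $D_\tau\tilde g(0)=0$.

For $\ell\ge1$, let $\mathcal P_\ell$ be the space of polynomial maps $K\to\mathbb R^k\times\mathbb R^p$ of degree at most $\ell$. Let $\Lambda_\ell(x,\tau)\in\mathcal P_\ell$ be the Taylor polynomial of $(\tilde g,\tilde h)(x,\tau+\cdot)$.

**Lemma 3.5.** *Fix countably many submanifolds and semialgebraic subsets of the spaces $\mathcal P_\ell$. For generic data and every reduced system, $\Lambda_\ell$ is transversal to these submanifolds at the origin. If $\Lambda_\ell(0)$ lies in one of the semialgebraic sets $\Theta$, then*
$$\operatorname{codim}\Theta\le n+k+s.\tag{6}$$

**Proof.** Fix one of the finitely many splittings, and consider the open set of $\ell$-jets at which $D_{t'}g'$ is invertible. Eliminate $t'$ along the level set of $g'$ through the base point. This defines a smooth map $\rho$ into $\mathbb R^{q-k}\times\mathcal P_\ell$, which records the value of $g'$ and the reduced Taylor polynomial.

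Adding a constant to $g'$ and a polynomial in $\tau$ to $(g'',h)$ adds the same quantities to $\rho$. Hence $\rho$ is a submersion. Apply Thom's theorem to $\rho^{-1}(\{0\}\times\Sigma)$ for each given submanifold $\Sigma$, and restrict to $\{g'=0\}$. This proves the first assertion. Applying it to the strata of the sets $\Theta$ gives (6). ∎

**Definition 3.6** (CQ)**.** Let $I$ be the set of active inequalities at a feasible point. We say that (CQ) holds there if

1. $(\tilde g,\tilde h_I,D_\tau\tilde g)$ is a submersion in $(x,\tau)$ at the origin;
2. $k=0$, or the Taylor series of $\tilde g(0,\cdot)$ is not zero.

For generic data, (CQ) holds at every feasible point. Indeed, condition 1 is transversality to a linear subspace of $\mathcal P_1$. Condition 2 follows from (6), since the vanishing of the $\ell$-jet of $\tilde g(0,\cdot)$ has arbitrarily large codimension when $k\ge1$.

Suppose now that $D_x\tilde g(0)$ has rank $k$, as it does under (CQ). Choose linear coordinates $x=(u,y)$ with $D_u\tilde g(0)=0$ and $D_y\tilde g(0)=-\mathrm{Id}$. Put $z:=(u,\tau)\in\mathbb R^{n+s}$. The implicit function theorem and Hadamard's lemma give
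$$\tilde g(x,\tau)=U(x,\tau)\big(F(z)-y\big),\qquad U(0)=\mathrm{Id},\quad F(0)=0,\quad DF(0)=0.\tag{7}$$
Thus $F(0,\cdot)$ and $\tilde g(0,\cdot)$ have the same lowest order term. Put
$$f(z):=(u,F(z)),\qquad H:=D_\tau F,\qquad\hat h(z):=\tilde h_I(f(z),\tau).$$
Near the origin, the feasible pairs are $(x,\tau)=(f(z),\tau)$ with $\hat h(z)\le0$. On $\{\tilde g=0\}$ we have $D_\tau\tilde g=UH$. Hence (CQ) implies that
$$(D\hat h(0),DH(0))\ \text{ is surjective.}\tag{8}$$

### 3.3. Generic lower robustness

**Proposition 3.7.** *Let (CQ) hold at $(x^0,t^0)$. Suppose that $\tilde g(0,\tau)=P(\tau)+O(|\tau|^{\nu+1})$, where $P$ is homogeneous of degree $\nu\ge2$ and may be zero. Let $L\subset K$ be a subspace of dimension $d$, and let $v\in L$. Define $r,\sigma,j$ by*
$$r=\operatorname{rank}\big(DP(v)|_L\big),\qquad r+\sigma=\operatorname{rank}DP(v),\qquad j=k-r .$$

*(a) If $\nu=2$ and $D_\tau\tilde h_I(0)v'\le0$ for all $v'\in L$ near $v$, then $B$ is lower robust of order $j-\frac12\min\{j,d-r+\sigma\}$ at $(x^0,t^0)$.*

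*(b) If $L=K$ and $D_\tau\tilde h_i(0)v<0$ for all $i\in I$, then $B$ is lower robust of order $j/\nu$ there.*

**Proof.** Regard $K$ as the subspace $\{u=0\}$, and put
$$z=\varepsilon v'+\varepsilon^\nu w',\qquad\Phi_\varepsilon(v',w'):=f(z),\qquad(v',w')\in L\times\mathbb R^{n+s}.$$
On bounded sets, $\Phi_\varepsilon=O(\varepsilon^\nu)$. Taylor's formula gives
$$H(\varepsilon v+\varepsilon^\nu w)=\varepsilon^{\nu-1}\big(DP(v)+\varepsilon A+O(\varepsilon^2)\big),\qquad A=DH(0)w+A_0,\tag{9}$$
where $A_0$ does not depend on $w$. By (8), we can choose $w$ so that $A$ is any prescribed matrix and, at the same time,
$$D\hat h(0)w+\tfrac12D^2\hat h(0)(v,v)<0.\tag{10}$$

For any such $w$, there is a bounded neighborhood $W$ of $(v,w)$ on which $\hat h(z)\le0$ for all small $\varepsilon>0$. In case (b) this follows from the term of first order in $\varepsilon$. In case (a) that term is nonpositive, and the second order term is negative by (10).

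To prescribe $A$, take a basis $b_1,\dots,b_{k+s}$ of $K$ consisting, in this order, of the following groups:

1. $r$ vectors of $L$ with independent images under $DP(v)$;
2. $\sigma$ vectors whose images complete these to a basis of $\operatorname{im}DP(v)$;
3. a basis of $L\cap\ker DP(v)$, which has $d-r$ elements;
4. vectors completing group 3 to a basis of $\ker DP(v)$.

Choose $A$ so that the vectors $DP(v)b_i$ for $i\le r+\sigma$, together with $Ab_i$ for $r+\sigma<i\le k$, form a basis of $\mathbb R^k$.

Differentiate $\Phi_\varepsilon$ at $(v,w)$ along the $n-k$ coordinates of the $u$-part of $w'$, and along $b_1,\dots,b_k$. Vectors of groups 1 and 3 are used as variations of $v'$, and the others as variations of $w'$. The resulting matrix is block triangular, and its first diagonal block is $\varepsilon^\nu I_{n-k}$. By (9), the leading coefficients of the columns of the second block form the chosen basis of $\mathbb R^k$.

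In case (a), the columns of the four groups have orders $2,3,3,4$ in $\varepsilon$. Among $b_1,\dots,b_k$, exactly $\mu:=\min\{j,d-r+\sigma\}$ vectors belong to groups 2 and 3, and $j-\mu$ belong to group 4. The minor therefore has order $b=2n+2j-\mu$.

In case (b), groups 2 and 4 are empty. Groups 1 and 3 give orders $\nu$ and $\nu+1$, so $b=\nu n+j$.

Given a neighborhood $V$ of $t^0$, we have $\Phi_\varepsilon(W)\subset B^{-1}(V)\cap\mathbf B_{C\varepsilon^\nu}(x^0)$ for small $\varepsilon$. Lemma 2.2, with $\delta=C\varepsilon^\nu$, yields the order $b/\nu-n$. ∎

**Remark 3.8.** Part (a) always applies with $L=\{0\}$. Thus (CQ) alone gives the order $k$.

**Proof of Theorem 3.2(1).** Take data which satisfy (CQ) everywhere, and which satisfy (6) for the finitely many sets $\Theta$ described below. Fix a feasible point. By Remark 3.8 we may assume $k\ge1$. Let $Q$ be the quadratic part of $\tilde g(0,\cdot)$, and put $l_i:=D_\tau\tilde h_i(0)$.

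*Case 1: some $v$ satisfies $l_i(v)<0$ for all $i\in I$.* This includes $I=\emptyset$. Let $P\ne0$ be the lowest order term of $\tilde g(0,\cdot)$, and let $\nu$ be its degree. Moving $v$ slightly, we may assume that $DP(v)$ has maximal rank $r\ge1$. Proposition 3.7(b) gives the order $j/\nu\le j/2$, where $j=k-r\le q-1$. It remains to show that $N_0(j)\le n$ if $j\ge1$.

The maximal rank of $DQ$ is $r$ if $\nu=2$, and $0$ otherwise. In either case, Lemma 2.4 with $L=K$ places $Q$ in a set of codimension at least
$$j\big(\Delta(k+s)-\Delta(r)\big)=j\big(\Delta(j+s)+r(j+s)\big)\ge j\big(\Delta(j+s+1)-1\big).$$
Define $\Theta$ by this rank condition and the $k+k(k+s)$ equations $\tilde g(0)=0$, $D_\tau\tilde g(0)=0$. Since $k\ge j+1$, inequality (6) gives
$$n\ge(j+1)(j+1+s)-s+j\big(\Delta(j+s+1)-1\big)=N_0(j).$$

*Case 2: there is no such $v$.* Let $I'\subset I$ consist of the indices for which $l_i$ vanishes on the cone
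$$K_+:=\{v\mid l_i(v)\le0\text{ for all }i\in I\}.$$
Summing suitable elements of $K_+$ gives $v^*\in K_+$ with $l_i(v^*)<0$ for all $i\in I\setminus I'$. Hence $I'\ne\emptyset$, and $v^*$ is an interior point of $K_+$ relative to $L:=\bigcap_{i\in I'}\ker l_i$.

The forms $l_i$, $i\in I'$, are linearly dependent. Otherwise a small displacement of $v^*$ would put us in Case 1. Let $e$ be their rank and $d:=\dim L=k+s-e$. We can choose $J\subset I'$ with $e+1$ elements whose forms still have rank $e$. In particular, $e\le p-1$.

Define $r$ and $\sigma$ by (3). Both maxima are attained on a dense open subset of $L$, hence at a relative interior point $v$ of $K_+$. Proposition 3.7(a) gives the order
$$j-\tfrac12\min\{j,d-r+\sigma\},\qquad j=k-r .$$
If $j=0$, we are done. Otherwise put $\sigma':=\sigma$ if $d>r$, and $\sigma':=0$ if $d=r$. Then $\theta:=(j,d-r,e,\sigma')$ is a type, and the order just found is at most $\omega(\theta)$.

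Define $\Theta\subset\mathcal P_2$ by the conditions
$$\tilde g(0)=0,\quad D_\tau\tilde g(0)=0,\quad\tilde h_J(0)=0,\quad\operatorname{rank}D_\tau\tilde h_J(0)=e,$$
together with (3) for $L=\ker D_\tau\tilde h_J(0)$. The displayed rank condition has codimension $d$. Apply Lemma 2.4 for each fixed $D_\tau\tilde h_J(0)$, and use $\Delta(d)-\Delta(r)\ge\Delta(d-r)$. This gives
$$\operatorname{codim}\Theta\ge k+k(k+s)+(e+1)+d+j\Delta(d-r)+\gamma(\theta).$$
Since $d+e=k+s$, inequality (6) yields
$$n\ge1+k(k+s+1)+j\Delta(d-r)+\gamma(\theta)\ge N(\theta).$$
Hence $\omega(\theta)\le\beta$. ∎

### 3.4. Persistent examples

For a type $\theta=(k,d,e,\sigma)$, consider the polynomial maps $(\bar g,\bar h):K\to\mathbb R^k\times\mathbb R^{e+1}$ of degree at most two. Let $\Sigma_\theta$ consist of those with the following properties.

- **(S1)** $\bar g(0)=0$, $D\bar g(0)=0$ and $\bar h(0)=0$.
- **(S2)** $D\bar h(0)$ has rank $e$, and $\lambda^{\mathsf T}D\bar h(0)=0$ for a vector $\lambda$ with positive entries. The form $\lambda^{\mathsf T}D^2\bar h(0)$ is positive definite on $L:=\ker D\bar h(0)$.
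- **(S3)** $D^2\bar g(0)$ vanishes on $L\times L$.
- **(S4)** Put $E:=L^\perp$ and $S(v):=D^2\bar g(0)(v,\cdot)|_E$. Stack the $k\times e$ matrices $S(v)$, for $v$ in a basis of $L$, vertically if $k\ge e$ and horizontally otherwise. The resulting matrix has rank $\sigma$.

Condition (S4) implies $\operatorname{rank}S(v)\le\sigma$ for all $v\in L$. The positivity requirements are relatively open. In local frames for $L$ and $E$, the other requirements are linear or fixed-rank conditions on separate groups of coefficients. So $\Sigma_\theta$ is a nonempty submanifold of codimension
$$k+k(k+s)+(e+1)+d+k\Delta(d)+\gamma(\theta)=N(\theta)+k+s.\tag{11}$$

For $1\le j\le q-1$, put $k:=j+1$ and use no inequalities. Let $\Sigma^0_j$ consist of the maps $\bar g(\tau)=Q_0(\tau)a$, where $Q_0$ is a positive definite quadratic form and $a\in\mathbb R^k\setminus\{0\}$. Their quadratic parts form an open subset of the $k\times\Delta(k+s)$ matrices of rank one. Thus $\Sigma_j^0$ is a submanifold of codimension
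$$k+k(k+s)+j\big(\Delta(k+s)-1\big)=N_0(j)+k+s.\tag{12}$$

In this subsection, inactive inequalities are omitted from $\Lambda_2$.

**Proposition 3.9.** *Suppose that, at a feasible point, $D_x\tilde g(0)$ has rank $k$ and $\Lambda_2(0)$ lies in $\Sigma_\theta$ [in $\Sigma^0_j$]. Then, for a sufficiently small $V$, (5) holds with $\omega(\theta)$ [with $j/2$] in place of $\beta$.*

**Proof.** Consider first $\Sigma_\theta$. Let $(x,\tau)$ be feasible, with $|x|\le\delta$ and $\tau=v+w\in L\oplus E$ small. The forms $l_i=D_\tau\tilde h_i(0)$ satisfy $l_i(w)\le C(\delta+|\tau|^2)$. Since $\sum\lambda_il_i=0$ and all $\lambda_i>0$, the same bound holds for $|l_i(w)|$. Hence
$$|w|\le C(\delta+|\tau|^2).$$
Taylor expansion of $\lambda^{\mathsf T}\tilde h\le0$, together with (S2), gives
$$c|\tau|^2\le C\big(\delta+|\tau|^3+|w||\tau|\big).$$
If $V$ is small, it follows that $\tau$ lies in the convex set
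$$\Omega:=\{v+w\mid|v|\le C\sqrt\delta,\ |w|\le C\delta\}.$$

Fix $u$ with $|u|\le C\delta$. By (7), the possible values of $y$ lie in $F(u,\Omega)$. On $\Omega$ we have $H(u,\tau)=DQ(\tau)+O(\delta)$, where $Q$ is the quadratic part of $\tilde g(0,\cdot)$. Hence
$$F(u,\tau)=Q(\tau)+F_1(\tau),\qquad F_1\text{ is }C\delta\text{-Lipschitz on }\Omega,\tag{13}$$
uniformly in $u$. By (S3), $Q(v+w)=S(v)w+O(\delta^2)$ on $\Omega$.

We obtain two estimates. First, $F(u,\Omega)$ has diameter $O(\delta^{3/2})$, so its volume is $O(\delta^{3k/2})$.

Second, cover the range of $v$ by $O(\delta^{-d/2})$ balls of radius $\delta$, with centres in that range. For $v$ in the ball with centre $v^0$,
$$F(u,v+w)=F_1(v^0)+S(v^0)w+O(\delta^2).$$
These values lie within $O(\delta^2)$ of a $\sigma$-dimensional disc of radius $O(\delta^{3/2})$. They occupy volume $O(\delta^{2k-\sigma/2})$. Summing over the balls gives $O(\delta^{2k-(d+\sigma)/2})$.

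Together, the two estimates show that $\operatorname{vol}F(u,\Omega)\le C\delta^{k+\omega(\theta)}$. Integration over $u\in\mathbb R^{n-k}$ proves the claim.

For $\Sigma_j^0$, the equation $\tilde g=0$ gives $Q_0(\tau)\le C(\delta+|\tau|^3)$. So $\tau$ lies in a ball $\Omega$ of radius $C\sqrt\delta$, on which (13) holds again. Therefore $F(u,\Omega)$ lies within $O(\delta^{3/2})$ of a segment of length $O(\delta)$. Its volume is $O(\delta^{1+3j/2})=O(\delta^{k+j/2})$, and we integrate as before. ∎

**Proof of Theorem 3.2(2).** Let $\Sigma$ be a manifold $\Sigma_\theta$ or $\Sigma_j^0$ for which the maximum in (4) is attained. By (11) and (12), its codimension is $N+k+s$ with $N\le n$. Fix $\pi_0\in\Sigma$.

We claim that the directional derivative $\partial_v\pi_0$, regarded as a polynomial, is tangent to $\Sigma$ at $\pi_0$ only if $v=0$.

For $\Sigma_\theta$, tangency to $\{\bar h(0)=0\}$ gives $v\in L$. Tangency to the rank condition in (S2) then gives $\lambda^{\mathsf T}D^2\bar h(0)(v,\cdot)|_L=0$. Definiteness forces $v=0$. For $\Sigma^0_j$, tangency to $\{D\bar g(0)=0\}$ gives $DQ_0(v)=0$, and again $v=0$.

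Consequently, there are polynomials $\pi_1,\dots,\pi_N$ of degree at most two which span a complement of $T_{\pi_0}\Sigma\oplus\{\partial_v\pi_0\mid v\in K\}$. For the family
$$(\tilde g,\tilde h)(x,\tau):=\pi_0(\tau)+\sum_{i=1}^Nx_i\pi_i(\tau),$$
the map $\Lambda_2$ meets $\Sigma$ transversally at the origin. Append the $q-k$ equations $t'=0$, and take all remaining inequality functions equal to $-1$. Place the origin at any point of $X\times T$.

Now perturb these data slightly in $C^3$ on a compact neighborhood of this point. The elimination of $t'$ remains possible on a fixed smaller neighborhood, and $\Lambda_2$ changes slightly in $C^1$. It therefore still meets $\Sigma$ transversally at a nearby point.

This point is feasible, and $D_\tau\tilde g=0$ there. Since $\Sigma\subset\{\bar g(0)=0\}$, transversality forces $D_x\tilde g$ to have rank $k$. Proposition 3.9 gives (5). ∎

## 4. A semi-infinite case

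Let $Y$ be a compact smooth manifold without boundary, of positive dimension. For smooth $G:X\times T\times Y\to\mathbb R$, consider
$$M(x):=\{t\in T\mid g(x,t)=0,\ G(x,t,\eta)\le0\ \text{ for all }\eta\in Y\}.$$
For $q=0$, lower robustness of such maps is treated in Theorem 6.32 of [11]. We show that infinitely many inequalities give the same order as $\kappa+s+1$ inequalities.

**Theorem 4.1.** *For generic $(g,G)$, the map $M$ is lower robust of order $\kappa$ at every point of its graph. If $\kappa>0$, there is a nonempty open set of data for which (5), with $M,\kappa$ in place of $B,\beta$, holds at some feasible point for some $V$.*

**Proof.** *(a) Genericity.* For distinct $\eta_1,\dots,\eta_a$, consider
$$(x,t,\eta_1,\dots,\eta_a)\longmapsto\big(g,\ D_tg,\ (G,D_\eta G,D_tG)(x,t,\eta_i)_{i\le a}\big).\tag{14}$$
On a compact set of arguments, finitely many compactly supported perturbations of $(g,G)$ move these values in all directions. By parametric transversality, transversality there along a compact piece of a given submanifold is a dense condition. It is also open. By countable exhaustion, (14) is generically transversal to all the submanifolds used below. We also require condition 2 of (CQ), which involves only $g$.

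Fix a feasible point at which $D_tg$ has rank $q-k$. Every active index maximizes $G(x^0,t^0,\cdot)$, so $D_\eta G=0$ there. For distinct active indices $\eta_1,\dots,\eta_a$, use transversality to
$$g=0,\qquad\operatorname{rank}D_tg=q-k,\qquad G(x,t,\eta_i)=0,\qquad D_\eta G(x,t,\eta_i)=0.\tag{15}$$
The defining functions of the first three conditions have zero derivative in the variables $\eta_i$. They therefore form a submersion in $(x,t)$ alone. It follows that
$$a+k(k+s)\le n+s .\tag{16}$$
Thus there are only finitely many active indices, and the finite system with $h_i:=G(\cdot,\cdot,\eta_i)$ satisfies (CQ).

*(b) Feasibility.* We apply Proposition 3.7 to this finite system, using only its part (b), or its part (a) with $L=\{0\}$. The points constructed there have the form
$$(x^0,t^0)+\varepsilon^\alpha\big(\xi+O(\varepsilon)\big),\qquad\alpha\in\{1,2\},$$
where $\xi$ is bounded and $D_{(x,t)}G(x^0,t^0,\eta_i)\xi\le-c$ for all active indices.

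The last inequality persists, with $c/2$, for $\eta$ in a neighborhood of the active set. On this neighborhood we also have $G(x^0,t^0,\eta)\le0$. Outside it, $G(x^0,t^0,\cdot)$ has a negative upper bound. So the constructed points satisfy all the constraints for small $\varepsilon$, and the resulting orders hold for $M$.

*(c) The order.* If $k=0$, Remark 3.8 gives the order $0$. Let $k\ge1$, and distinguish the two cases in the proof of Theorem 3.2(1).

In Case 1, the order $(k-1)/2$ holds. By (16), $(k-1)(k+s)<n$, so $k-1\le\kappa$.

In Case 2, there are $e+1$ active indices whose forms $D_tG$, restricted to $\ker D_tg$, have rank $e$. Adding this condition to (15), with $a=e+1$, raises the codimension by $k+s-e$. Transversality gives
$$(e+1)+k(k+s)+(k+s-e)\le n+s .$$
Hence $k\le\kappa$, and Remark 3.8 applies.

*(d) Sharpness.* Take the example $(g,h)$ of Section 3.4 of type $(\kappa,0,\kappa+s,0)$, with $p=\kappa+s+1$. Choose distinct $\eta_1,\dots,\eta_p\in Y$ and a smooth $\chi\ge0$ with a nondegenerate minimum of value zero at each of them. Choose smooth $\chi_i$ equal to $1$ near $\eta_i$ and to $0$ near the other chosen points. Put
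$$G(x,t,\eta):=\sum_i\chi_i(\eta)h_i(x,t)-\chi(\eta).$$
After a $C^4$-small perturbation, the critical values of $G(x,t,\cdot)$ near the $\eta_i$ are locally smooth functions of $(x,t)$ which are $C^3$-close to the $h_i$. They are nonpositive on the graph of $M$. The local argument proving Theorem 3.2(2) now gives (5). ∎

## 5. Marginal value functions

Let
$$\varphi(x):=\inf_{t\in B(x)}\psi(x,t),\qquad\inf\emptyset:=+\infty .$$
The first assertion below is a quantitative form of Theorem 5.1 of [11], and its proof uses the same inclusion.

**Theorem 5.1** (exact order of upper robustness)**.** *For generic $(g,h)$ and every upper semi-continuous $\psi:X\times T\to\mathbb R$, the function $\varphi$ is upper robust of order $\beta$ at every point. For all the data in Theorem 3.2(2), there is a convex quadratic $\psi$ for which no smaller order holds at $x^0$. The same statements hold for the systems of Theorem 4.1, with $\kappa$ in place of $\beta$.*

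**Proof.** If $\varphi(x^0)<a$, choose $t^0\in B(x^0)$ with $\psi(x^0,t^0)<a$. Then $\psi<a$ on an open neighborhood $W\times V$ of $(x^0,t^0)$. Hence $W\cap B^{-1}(V)\subset[\varphi<a]$, and Theorem 3.2(1) applies.

For sharpness, take $x^0,t^0,V$ from (5), and put $\psi(x,t):=|t-t^0|^2$. Then $\varphi(x^0)=0$, and $[\varphi<a]\subset B^{-1}(V)$ for small $a>0$. The proof for $M$ is identical. ∎

**Remark 5.2.** Suppose that a point of $[\varphi<a]$, where $a>\varphi(x^0)$, is sought by independent uniform sampling in $\mathbf B_\delta(x^0)$. For generic constraints, the expected number of samples is $O(\delta^{-\beta})$ as $\delta\to0$. In the examples above, with $a>0$ small, it is at least $c\delta^{-\beta}$.

## 6. Conclusion

For generic smooth data with $q\le m$, equations preserve the lower robustness obtained in [11] for inequalities. However, the cones used there cannot be retained beyond the threshold of Corollary 3.3(3), even after a small perturbation of the data. Formula (4) gives the exact worst-case loss of volume.

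Our results concern $C^\infty$ data on open parameter sets, and the constants depend on the point. We have not treated semi-infinite systems whose index set moves with the parameter.

## 7. Summary of results

The first table gives the least order that holds at all feasible points for generic data, with $s=m-q\ge0$.

| Constraints | Least order | Reference |
|---|---|---|
| $q$ equations, $p$ inequalities | $\beta$, given by (4) | Theorem 3.2 |
| $p\ge\kappa+s+1$ | $\kappa$, given by (2) | Corollary 3.3 |
| $p$ and $s$ fixed | $\min\{q/2,(n/4)^{1/3}\}+O(1)$ | Corollary 3.3 |
| Semi-infinite, fixed closed index manifold | $\kappa$ | Theorem 4.1 |

The second table gives, for $m=q\ge5$, the least number $n$ of parameters at which $\beta$ reaches a given value.

| | $\beta\ge\frac12$ | $\beta\ge1$ | $\beta\ge\frac32$ | $\beta\ge2$ |
|---|---|---|---|---|
| $p=0$ | 6 | 19 | 43 | 81 |
| $p=1$ | 4 | 13 | 31 | 61 |
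| $p=2$ | 3 | 3 | 11 | 28 |
| $p\ge3$ | 3 | 3 | 7 | 7 |
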